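\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tTV}{\widetilde{\mathsf{TV}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cau}{\mathsf{C}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Can the Tukey Median be Improved?\\ Sharp Lower Bounds in the Halfspace Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for estimating the center of a symmetric distribution under corruptions in the halfspace metric. This model is stronger than total variation corruption, and it is the most general one in which Zhu, Jiao and Steinhardt bound the bias of the Tukey median and of a projection algorithm. We show that in this model no affine-equivariant estimator has a larger breakdown point than the Tukey median at any nondegenerate atomless elliptical distribution, Gaussians included. The optimum is $1/3$ in the plane and $1/4$ in dimension $d\ge3$. We also find the best constants in both bias bounds, in the worst case over symmetric distributions, for every norm and every corruption level below breakdown. For $d\ge3$, an affine-equivariant estimator can improve the bound for the Tukey median by the factor $d/(d+1)$ and no more. The factor $2$ in the bound for projection can be lowered to the Jung constant of the norm and no further.
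\end{abstract}

\tableofcontents

\section{Introduction}

The Tukey median \citep{tukey1975mathematics} estimates location by a point of maximal halfspace depth. Its breakdown point and bias under added outliers were found by \citet{donoho1992breakdown} and \citet{chen2002influence}. \citet{zhu2020tukey} studied total variation ($\TV$) corruptions of a symmetric distribution whose tails are described by a decay function $h$ (see \eqref{eq:h}). They proved that at corruption level $\epsilon$ the bias is at most
\begin{align}\label{eq:known}
h^{-1}(1/2-2\epsilon)\ \text{ for the Tukey median},\qquad 2h^{-1}(1/2-\epsilon)\ \text{ for a projection algorithm}.
\end{align}
The first estimator is affine-equivariant and can break down at $1/4$. The second survives up to $1/2$ but is not affine-equivariant. They asked whether one estimator can have both advantages under $\TV$ corruptions, with good finite-sample error. They also pointed out that their bounds hold for corruptions in the halfspace metric $\tTV$ of \citet{donoho1988automatic}. That extension is the source of the linear sample complexity, because sampling noise is itself a $\tTV$ corruption of size $O(\sqrt{d/n})$.

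In this paper, we determine how far these results can be improved under $\tTV$ corruptions. We first show that the breakdown point $1/4$ is forced by affine equivariance, even at the Gaussian distribution, in every dimension $d\ge3$. The $\tTV$ version of their question therefore has a negative answer. We then find the optimal constants in both bounds of \eqref{eq:known}, uniformly over symmetric distributions. Table~\ref{tab:summary} lists the results. The worst cases include familiar distributions. In the Euclidean norm, the Gaussian attains the first constant as $\epsilon\uparrow1/4$ and the second as $\epsilon\downarrow0$. For Cauchy tails and suitable norms, the bounds \eqref{eq:known} become exact as $d\to\infty$, the first for all $\epsilon\le1/6$ and the second for all $\epsilon<1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{zhu2020tukey} & Best possible\\
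\midrule
Breakdown point, affine-equivariant & at least $1/4$ & $1/4$\\
Bias, affine-equivariant & $h^{-1}(1/2-2\epsilon)$ & $\frac{d}{d+1}\,h^{-1}(1/2-2\epsilon)$\\
Bias, unrestricted & $2h^{-1}(1/2-\epsilon)$ & $J\,h^{-1}(1/2-\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Results under $\tTV$ corruptions for $d\ge3$. The first row holds at each elliptical distribution. The other rows give the best constant valid for all symmetric distributions. Here $J$ is the Jung constant of the norm.}
\label{tab:summary}
\end{table}

The closest earlier obstruction is due to \citet[Section 5.1]{davies2005breakdown}. An affine-equivariant estimator must return the centroid of $d+1$ equal atoms in general position, so it breaks down when one atom moves. Applied to the four-point example of \citet{zhu2020tukey}, this argument gives the bound $1/4$ at one distribution supported on a plane. For distributions with a density, moving a quarter of the mass is not enough, since some affine-equivariant estimators tolerate the replacement of almost half of a large sample in general position \citep{tyler1994finite}. Our lower bounds use the extra power of $\tTV$ corruptions, and we do not claim them for $\TV$. They do show that an affine-equivariant estimator cannot pass $1/4$ with an error bound that depends on the data only through its $\tTV$ distance to the truth.

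For scale estimation it is classical that the breakdown point depends on the metric and can be halved in Kolmogorov distance \citep[p.~110]{huber1981robust}. For location, the usual lower bounds on bias compare two distributions \citep{donoho1988automatic,he1993lower} and leave a factor of $2$ undetermined. \citet{gupta2024beyond} showed that Jung's Euclidean constant is unavoidable in a different problem, robust mean estimation under a covariance bound.

\section{Preliminaries}

We write $\|\cdot\|$ for an arbitrary norm on $\bR^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The standard normal density and upper tail are $\varphi$ and $\bPhi$.

\subsection{Symmetric distributions and the halfspace metric}

A distribution $p^*$ is \emph{symmetric} with center $\mu^*$ if $X-\mu^*$ and $\mu^*-X$ have the same law for $X\sim p^*$. By the Cram\'er--Wold theorem, this is the class that \citet{zhu2020tukey} call halfspace-symmetric. The decay function of $p^*$ and its inverse are
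\begin{align}\label{eq:h}
h(s)=\sup_{\|v\|_*\le1}p^*\big(v^\top(X-\mu^*)>s\big),\qquad h^{-1}(y)=\inf\{s\ge0\mid h(s)<y\}.
\end{align}
We call $p^*$ \emph{elliptical} if it is an invertible affine image of a rotation-invariant distribution with no atom at the origin.

The halfspace metric is
\[
\tTV(p,q)=\sup_H\ \big(p(H)-q(H)\big),
\]
where $H$ ranges over closed halfspaces. No absolute value is needed, because the complement of $H$ is an increasing union of closed halfspaces. The metric is invariant under invertible affine maps, and $\tTV\le\TV$.

\subsection{Maximum bias and breakdown point}

An estimator $T$ maps distributions to points. It is affine-equivariant if $T(gp)=g(T(p))$ for every invertible affine map $g$, where $gp$ is the image of $p$. Its maximum bias and breakdown point at $p^*$ are
\[
b(T,p^*,\epsilon)=\sup_{\tTV(p,p^*)\le\epsilon}\|T(p)-\mu^*\|,\qquad
\epsilon^*(T,p^*)=\inf\{\epsilon\mid b(T,p^*,\epsilon)=\infty\}.
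\]
We write $b_{\mathsf{aff}}(p^*,\epsilon)$ for the infimum of the bias, and $\epsilon^*_{\mathsf{aff}}(p^*)$ for the supremum of the breakdown point, over affine-equivariant $T$.

\subsection{Tukey median}

The depth $D(x,p)$ is the infimum of $p(H)$ over closed halfspaces containing $x$. We take the Tukey median $T_{\mathsf{Tukey}}(p)$ to be the centroid of the compact convex set of deepest points. Depth changes by at most $\epsilon$ under a $\tTV$ corruption of level $\epsilon$. A center of symmetry has depth at least $1/2$, and the maximal depth is always at least $1/(d+1)$ \citep{donoho1992breakdown}. So if $\tTV(p,p^*)\le\epsilon$, then $T_{\mathsf{Tukey}}(p)$ has depth at least $\max\{1/2-2\epsilon,\,1/(d+1)-\epsilon\}$ in $p^*$. By \citet[Lemma 1]{zhu2020tukey},
\begin{align}\label{eq:depth}
D(x,p^*)\ge y>0\quad\Longrightarrow\quad\|x-\mu^*\|\le h^{-1}(y).
\end{align}
Hence for every symmetric $p^*$,
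\begin{align}\label{eq:tukey}
\epsilon^*(T_{\mathsf{Tukey}},p^*)\ge\max\{1/4,\ 1/(d+1)\}.
\end{align}

\subsection{Obstructions}

Let $p^*$ have center $0$. An \emph{$(\epsilon,r)$-obstruction} for $p^*$ is a distribution $p$ together with finitely many invertible maps $g_i(x)=\mu_i+A_ix$ such that
\[
\tTV(p,g_ip^*)\le\epsilon\ \text{ for all }i,\qquad \max_i\|g_i^{-1}(x)\|\ge r\ \text{ for all }x\in\bR^d.
\]
An obstruction gives $b_{\mathsf{aff}}(p^*,\epsilon)\ge r$, because each $g_i^{-1}p$ is a corruption of $p^*$ and $T(g_i^{-1}p)=g_i^{-1}(T(p))$. It also gives the lower bound $r$ for \emph{all} estimators if the truth is an unknown affine image of $p^*$ and the loss is $\|A^{-1}(T-\mu)\|$. For Gaussians and the Euclidean norm, this is the Mahalanobis loss with unknown covariance.

We verify the second condition in one of two ways. First, if $\sum_iv_i=0$, then summing $v_i^\top(\mu_i-x)\le\|A_i^\top v_i\|_*\|g_i^{-1}(x)\|$ shows that we may take
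\begin{align}\label{eq:ratio}
r=\frac{\sum_iv_i^\top\mu_i}{\sum_i\|A_i^\top v_i\|_*}.
\end{align}
Second, suppose that $\tTV(p,p^*)\le\epsilon$ and that $p$ is invariant under the affine maps $g_i$ permuting the vertices of a $d$-simplex. The average of the points $g_i^{-1}(x)$ is the centroid of the simplex, so we may take $r$ to be the norm of the centroid. This is the argument of \citet{davies2005breakdown}.

\section{Population analysis of affine-equivariant estimators}

In this section, we first find the optimal breakdown point and then the optimal constant in the bias.

\begin{theorem}\label{thm:breakdown}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $p^*$ is elliptical, then
\[
\epsilon^*_{\mathsf{aff}}(p^*)=\epsilon^*(T_{\mathsf{Tukey}},p^*)=\begin{cases}1/3,&d=2,\\1/4,&d\ge3.\end{cases}
\]
\item[(b)] If $p^*$ is symmetric and gives no mass to any hyperplane, then
\[
\frac14\le\epsilon^*(T_{\mathsf{Tukey}},p^*)\le\epsilon^*_{\mathsf{aff}}(p^*)\le\frac14+\frac1{4d}.
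\]
\end{enumerate}
\end{theorem}

For $d\ge3$, we will build a distribution that puts half of its mass on each of the $d+1$ hyperplanes bounding a small simplex. For each hyperplane, it is at distance about $1/4$ from a copy of $p^*$ flattened along that hyperplane. An estimator with finite bias would have to lie on all of the hyperplanes, which have no common point.

Let $k=d+1\ge4$ and identify $\bR^d$ with $V=\{y\in\bR^k\mid\sum_jy_j=0\}$. Let $u_i\in V$ be the unit vector in the direction of $e_i-\mathbf 1/k$. Then $\sum_iu_i=0$ and $u_i^\top u_j=-1/d$ for $i\ne j$. Let $\Pi_i$ be the orthogonal projection of $V$ onto $u_i^\perp$. For $S\subset\{1,\dots,k\}$, let $\Pi_S$ be the orthogonal projection onto
\[
V_S=\{y\in V\mid y_j=0\text{ for all }j\notin S\}.
\]
Put $\ell=\lfloor k/2\rfloor$. From now on $S$ is random: its size is $\ell$ or $k-\ell$ with equal probability, and it is uniform given its size. Thus $\bP(i\in S)=1/2$. Define
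\[
B_S=\sqrt{\frac{1-1/\ell}{1-1/|S|}}\ \Pi_S,\qquad\sigma_S(v)=|B_Sv|,\qquad\lambda=\Big(1-\frac1\ell\Big)\frac{k}{k-1}.
\]
Then $\sigma_S(v)\le|v|$, and $\sigma_S(v)\le|\Pi_iv|$ if $i\notin S$. Also $\sigma_S(u_j)^2$ equals $\lambda$ if $j\in S$ and $0$ otherwise. We have $\lambda=(d-1)/d$ for odd $d$ and $\lambda=(d-2)(d+1)/d^2$ for even $d$, so
\begin{align}\label{eq:lambda}
\lambda\ge\frac58,\qquad\lambda\ge\frac{d-1}{d+1}.
\end{align}
Finally, let $m_S\in V$ be the vector for which $u_j^\top m_S=1$ for $j\notin S$ and $u_j^\top m_S$ is constant over $j\in S$. By permutation symmetry, $\bE m_S=0$.

\begin{lemma}\label{lem:key}
Let $v\in V$ be a unit vector and write $\sigma_S=\sigma_S(v)$.
\begin{enumerate}
\item[(i)] $\bP(\sigma_S=0)\le1/2$, with strict inequality unless $v=\pm u_j$ for some $j$.
\item[(ii)] Let $Z$ be a symmetric variable independent of $S$ such that $G(s)=\bP(|Z|\le s)$ is concave on $[0,\infty)$ and $G(0)=0$. If $|\Pi_iv|\le\sigma\le1$ for some $i$, then for all $s\in\bR$,
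\[
\bP(\sigma_SZ\ge s)-\bP(\sigma Z\ge s)\le1/4,
\]
with strict inequality if $s\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We start with two moments of $U=\sigma_S^2/\lambda$. The quadratic form $\bE\sigma_S(v)^2$ is permutation-invariant, so it is a multiple of $|v|^2$ on $V$. Evaluating at $u_1$ gives $\bE U=1/2$.

The permutation-invariant quartic forms on $V$ are spanned by $|v|^4$ and $\sum_jv_j^4$. Those that vanish at $u_1$ are therefore the multiples of
\[
Q(v)=\sum_{j_1,j_2,j_3,j_4\text{ distinct}}(v_{j_1}-v_{j_2})^2(v_{j_3}-v_{j_4})^2 .
\]
In particular, $\frac{\lambda^2}{2}|v|^4-\bE\sigma_S(v)^4=c\,Q(v)$ for some $c$. To find the sign of $c$, average over a standard Gaussian $v\in V$. The left side becomes
\[
\tfrac12(1-1/\ell)^2\big[\psi(k)-\psi(\ell)-\psi(k-\ell)\big],\qquad\psi(n)=\frac{n^2(n+1)}{n-1}=n^2+2n+2+\frac2{n-1}.
\]
The bracket is at least $2\ell(k-\ell)-6>0$, so $c>0$. Since $k\ge4$, $Q(v)=0$ only if all but one of the coordinates of $v$ agree. Thus $\bE U^2\le1/2$, with strict inequality unless $v=\pm u_j$. Part (i) follows from $\bP(U>0)\ge(\bE U)^2/\bE U^2$.

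Next we show that
\begin{align}\label{eq:smallball}
\bE(1-w/\sigma_S)_+>1/2-w\qquad\text{for }0<w\le1/2,
\end{align}
where the integrand is $0$ if $\sigma_S=0$. Put $a=w/\sqrt\lambda$, so that $a^2\le2/5$, and put $W=U+a(U+1)/2$. Then
\[
(1-a/\sqrt U)_+\ge(U-a^2)\big(2(1-a)-(1-a)^2W\big).
\]
Indeed, if $U\le a^2$, then $W\le2$ and the right side is nonpositive. If $U>a^2$, the left side equals $(U-a^2)/(U+a\sqrt U)\ge(U-a^2)/W$, and $1/W\ge2(1-a)-(1-a)^2W$. The moment bounds give $\bE[(U-a^2)W]\le\frac12(1+a-a^2-\frac32a^3)$. Taking expectations and expanding,
\begin{align*}
\bE(1-a/\sqrt U)_+&\ge\frac12-\frac a2\Big[1+2a(1-a)+\frac{a^2}2(3a-1)(1-a)\Big]\\
&\ge\frac12-\frac a2\Big[1+\frac12+\frac1{15}\Big]=\frac12-\frac{47}{60}a .
\end{align*}
This proves \eqref{eq:smallball}, because $(47/60)^2<5/8\le\lambda$.

We turn to (ii). The case $s=0$ follows from (i). Note that $G(s)>0$ for $s>0$. If $s>0$, the sets $S\not\ni i$ contribute at most $\frac12\bP(\sigma Z\ge s)$ to $\bP(\sigma_SZ\ge s)$, and the others contribute less than $1/4$.

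If $s<0$, put $w=G(|s|)$. Then $\bP(\sigma Z\ge s)\ge(1+w)/2$, which suffices when $w>1/2$. When $w\le1/2$, concavity gives $G(|s|/\sigma_S)\le w/\sigma_S$. By \eqref{eq:smallball},
\[
\bP(\sigma_SZ\ge s)\le1-\tfrac12\bE(1-w/\sigma_S)_+<3/4+w/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breakdown}]
The lower bounds are \eqref{eq:tukey}. For the upper bounds we may use the Euclidean norm and assume $\mu^*=0$. In (a) we may also assume that $X\sim p^*$ is rotation-invariant. Let $Z$ be a one-dimensional marginal of $X$. Its distribution function is continuous, and we denote its modulus of continuity by $\omega$.

\emph{Part (a), $d\ge3$.} A coordinate of a uniform point on the sphere has density proportional to $(1-x^2)^{(d-3)/2}$, which is nonincreasing in $|x|$. Since $Z$ is a scale mixture of such coordinates, it satisfies the assumption of Lemma~\ref{lem:key}. For $\delta>0$ and $0<\tau\le1$, take $S$ independent of $X$ and let
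\[
p=\text{law of }\ \delta m_S+B_SX,\qquad g_i(x)=\delta u_i+A_ix,\qquad A_i=\Pi_i+\tau u_iu_i^\top .
\]
Fix $i$ and a halfspace $H=\{y\mid v^\top(y-\delta u_i)\ge s\}$ with $|v|=1$. Put $\sigma=|A_iv|$, which is positive and lies in $[|\Pi_iv|,1]$. Then $(g_ip^*)(H)=\bP(\sigma Z\ge s)$.

We have $m_S-u_i\in V_S+u_i^\perp$. For $i\notin S$ this vector lies in $u_i^\perp$, and for $i\in S$ the sum is all of $V$. Hence $|v^\top(m_S-u_i)|\le C(\sigma_S+\sigma)$ with $C$ depending only on $d$. By Lemma~\ref{lem:key},
\begin{align*}
p(H)&\le\bP\big(\sigma_S(Z+C\delta)\ge s-C\delta\sigma\big)\le\bP(\sigma_SZ\ge s-C\delta\sigma)+\omega(C\delta)\\
&\le\bP(\sigma Z\ge s-C\delta\sigma)+\tfrac14+\omega(C\delta)\le(g_ip^*)(H)+\tfrac14+2\omega(C\delta).
\end{align*}
Given $\epsilon>1/4$, fix $\delta$ so that $1/4+2\omega(C\delta)\le\epsilon$. By \eqref{eq:ratio} with $v_i=u_i$, we have an $(\epsilon,\delta/\tau)$-obstruction for every $\tau$. Letting $\tau\to0$ gives $b_{\mathsf{aff}}(p^*,\epsilon)=\infty$.

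\emph{Part (a), $d=2$.} Choose $\rho>0$ with $\bP(Z\le\rho)=2/3$. Let $p$ be uniform on the vertices of a triangle circumscribed about the disc $\{|x|\le\rho\}$. A halfplane containing all three vertices contains the disc, so its $p^*$-mass is at least $2/3$. A halfplane containing two vertices meets the disc, so its $p^*$-mass is at least $1/3$. Thus $\tTV(p,p^*)\le1/3$. The centroid of such a triangle can be arbitrarily far from the origin.

\emph{Part (b).} Fix $\eta>0$. Since hyperplanes have no mass and the sphere is compact, there is $\delta>0$ with $p^*(v^\top X\ge\delta)\ge1/2-\eta$ for all unit $v$. Choose $R$ with $p^*(|X|\le R)\ge1-\eta$. Let $q$ be uniform on the vertices of a $d$-simplex that has $d$ vertices in $\{|x|\le\delta\}$. Let $q'$ be the Gaussian with the same mean as $q$ and with covariance a multiple of that of $q$. Take the multiple so large that $q'(v^\top X\ge-R)\le1/2+\eta$ for all unit $v$. Set
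\[
p=aq+(1-a)q',\qquad a=\frac{d+1}{2d}.
\]
This distribution is invariant under the affine symmetries of the simplex. For $H=\{y\mid v^\top y\ge s\}$ with $|v|=1$,
\[
p(H)-p^*(H)\le\begin{cases}\eta,&s<-R,\\ a/2+2\eta,&-R\le s\le\delta,\\ a/(d+1)+(1-a)/2+\eta,&s>\delta.\end{cases}
\]
All three bounds are at most $(d+1)/(4d)+2\eta$. Moving the last vertex sends the centroid to infinity.
\end{proof}

A finer version of the construction for $d\ge3$ determines the rate at which the optimal bias diverges at the Gaussian. This in turn gives the best constant in the first bound of \eqref{eq:known}.

\begin{theorem}\label{thm:bias}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For each $\epsilon\in(0,1/4)$ there is an affine-equivariant estimator $T$, depending on $\epsilon$, such that for every symmetric $p^*$ and every norm,
\[
b(T,p^*,\epsilon)\le\frac d{d+1}\,h^{-1}(1/2-2\epsilon).
\]
\item[(b)] For $p^*=\cN(0,I)$ and the Euclidean norm,
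\[
\lim_{\epsilon\uparrow1/4}\ \frac{b_{\mathsf{aff}}(p^*,\epsilon)}{h^{-1}(1/2-2\epsilon)}=\frac d{d+1}.
\]
\item[(c)] For every norm, every $\epsilon\in(0,1/4)$ and every $K<d/(d+1)$, some mixture $p^*$ of two nondegenerate centered Gaussians satisfies $b_{\mathsf{aff}}(p^*,\epsilon)>K\,h^{-1}(1/2-2\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\emph{Part (a).} Let $\mathcal C$ be the closed convex hull of the centers of all symmetric distributions within $\tTV$ distance $\epsilon$ of $p$. If $\mathcal C$ is empty, output the Tukey median. Otherwise, let $p^*$ be any of these distributions. Each of the centers has depth at least $1/2-2\epsilon$ in $p^*$. By \eqref{eq:depth}, $\mathcal C$ lies in the ball of radius $h^{-1}(1/2-2\epsilon)$ about $\mu^*$.

Output the centroid $T$ of $\mathcal C$ within its affine hull. This rule is affine-equivariant. By Minkowski's theorem on centroids \citep{bonnesen1934theorie}, $T+(T-x)/d\in\mathcal C$ for every $x\in\mathcal C$. Taking $x=\mu^*$ gives $(1+1/d)\|T-\mu^*\|\le h^{-1}(1/2-2\epsilon)$.

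\emph{Part (b).} Write $\tau=1/4-\epsilon$, so that $h^{-1}(1/2-2\epsilon)\sim\sqrt{2\log(1/\tau)}$ as $\tau\to0$. Fix $\eta>0$ and define $r$ by $(1+1/d+2\eta)r=\sqrt{2\log(1/\tau)}$. Then
\begin{align}\label{eq:tail}
\bPhi\big((1+1/d+\eta+o(1))r\big)\big/(\tau r)\to\infty .
\end{align}
Set
\[
\gamma_0=\frac{\varphi(0)}{2\sqrt\lambda},\qquad\gamma_1=\frac{\varphi(0)}{\sqrt{1-d^{-2}}},\qquad\alpha=4\gamma_0(1-1/d)\tau r.
\]
By \eqref{eq:lambda}, $2\gamma_0\le(1+1/d)\gamma_1$, and in particular $\gamma_0<\gamma_1$. With $\delta_0$ the point mass at the origin, define
\[
p=(1-\alpha)\,\bE_S\,\cN(\tau r\,m_S,\ B_S^2+\tau^2I)+\alpha\delta_0,\qquad p_i=\cN(\tau r\,u_i,\ \Pi_i+\tau^2I).
\]
We claim that for all sufficiently small $\tau$,
\begin{align}\label{eq:claim}
\tTV(p,p_i)\le1/4-\tau\qquad\text{for all }i.
\end{align}
Given the claim, \eqref{eq:ratio} with $v_i=u_i$ and $A_i=(\Pi_i+\tau^2I)^{1/2}$ gives $b_{\mathsf{aff}}(p^*,\epsilon)\ge r$. Since $\eta$ is arbitrary, this and (a) prove (b).

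By symmetry it suffices to treat $i=1$. Suppose that along a sequence $\tau\to0$ there are halfspaces $H=\{y\mid v^\top y\ge s\}$ with $|v|=1$ and
\begin{align}\label{eq:contra}
\Delta:=p(H)-p_1(H)>1/4-\tau.
\end{align}
We pass to subsequences whenever needed. Let $v\to v_0$ and $s\to s_0\in[-\infty,\infty]$. If $s_0$ is infinite, then $\Delta\to0$. If $s_0$ is finite and nonzero, Lemma~\ref{lem:key}(ii) gives $\lim\Delta<1/4$. So $s_0=0$. If $v_0$ is none of the $\pm u_j$, then $p_1(H)\to1/2$, while Lemma~\ref{lem:key}(i) gives $\limsup p(H)<3/4$. So $v_0=\kappa u_j$ for some $j$ and some $\kappa\in\{-1,1\}$.

Write $s=\tau x$, and let $\mathcal E$ denote any term that is $o(\tau(r+|x|))$. The component $S$ of $p$ gives $H$ the mass
\[
\bPhi\big(\tau(x-r\,v^\top m_S)/\sigma_S'\big),\qquad\sigma_S'=\sqrt{\sigma_S(v)^2+\tau^2}.
\]
Let $\nu$ be the conditional mean of this mass given $j\notin S$. For $j\in S$ we have $\sigma_S'\to\sqrt\lambda$, and we expand $\bPhi$ at $0$. Since $\bE m_S=0$, we have $\bE[u_j^\top m_S\mid j\in S]=-1$. Therefore
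\begin{align}\label{eq:expand}
p(H)=(1-\alpha)\Big(\frac14+\frac\nu2\Big)-\gamma_0\tau(\kappa r+x)+\alpha\mathbf 1\{x\le0\}+\mathcal E.
\end{align}

\emph{Case $j=1$.} Put $\sigma=\sqrt{|\Pi_1v|^2+\tau^2}$ and $z=\tau(x-r\,v^\top u_1)/\sigma$, so that $p_1(H)=\bPhi(z)$. For $1\notin S$ we have $\sigma_S'\le\sigma$ and $|v^\top(m_S-u_1)|=O(\sigma)$. These components therefore give $H$ the mass $\bPhi\big((z+O(\tau r))\sigma/\sigma_S'\big)$. Also $\Delta=1/4+\nu/2-\bPhi(z)+o(1)$. Let $z\to z_0\in[-\infty,\infty]$.
\begin{itemize}
\item If $z_0<0$, then $\lim\bPhi(z)>1/2$.
\item If $0<z_0<\infty$, then $\nu\le\bPhi(z_0)+o(1)$.
\item If $z_0=0$, we use that the spaces $V_S$ with $1\notin S$ span $u_1^\perp$. For one of them $\sigma/\sigma_S'$ stays bounded, so $\limsup\nu<1$.
\end{itemize}
Each possibility contradicts \eqref{eq:contra}, so $z\to\infty$. Then $\nu\le\bPhi(z-O(\tau r))\le\frac32\bPhi(z)+o(\tau)$, as one sees by treating $z\le\tau^{-1/2}$ and $z>\tau^{-1/2}$ separately. Substituting in \eqref{eq:expand} and using $\kappa\ge-1$,
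\[
\Delta-\frac14\le-\gamma_0\tau(x-r/d)+\alpha\mathbf 1\{x\le0\}-\frac14\bPhi(z)+\mathcal E.
\]
If $x\ge(1/d+\eta)r$, the first term dominates $\mathcal E$, and the right side is eventually below $-\tau$ because $r\to\infty$. Otherwise, $\sigma\ge\tau$ gives $0<z\le x+r\le(1+1/d+\eta)r$. Then $|x|=O(r)$, and by \eqref{eq:tail} the term $-\bPhi(z)/4$ dominates. Both cases contradict \eqref{eq:contra}.

\emph{Case $j\ne1$.} Now $p_1(H)=1/2-\gamma_1\tau(\kappa r/d+x)+\mathcal E$. Put $\xi=\kappa r-x$. From \eqref{eq:expand},
\begin{align*}
\Delta-\frac14&\le\tau\Big[\gamma_0(1-1/d)r+\kappa r\big((1+1/d)\gamma_1-2\gamma_0\big)-(\gamma_1-\gamma_0)\xi\Big]-\frac{1-\nu}3+\mathcal E\\
&\le(\gamma_1-\gamma_0)\,\tau\big((1+1/d)r-\xi\big)-\frac{1-\nu}3+\mathcal E,
\end{align*}
where the second line replaces $\kappa$ by $1$. Here $1-\nu$ is an average of terms $\bPhi(\tau(\xi+o(r))/\sigma_S')$ with $\sigma_S'\ge\tau$.
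\begin{itemize}
\item If $\xi\ge(1+1/d+\eta)r$, the first term is negative and dominates both $\mathcal E$ and $\tau$.
\item If $-r\le\xi<(1+1/d+\eta)r$, then $(1-\nu)/(\tau r)\to\infty$ by \eqref{eq:tail}, and the other terms are $O(\tau r)$.
\item If $\xi<-r$, then $1-\nu\ge1/2$, and the other terms are $o(1)$.
\end{itemize}
Again \eqref{eq:contra} fails. This proves \eqref{eq:claim}.

\emph{Part (c).} We keep $p$, $p_i$ and $r$ from (b), but now $\tau$ is a small free parameter. First take the Euclidean norm. Put $\beta=\epsilon/(1/4-\tau/2)<1$ and
\[
p^*=\beta\,\cN(0,I)+(1-\beta)\,\cN(0,R^2A_1^{-2}).
\]
Let $g_i(x)=\tau ru_i+O_iA_1x$, where $O_i$ exchanges coordinates $1$ and $i$. Then
\[
g_ip^*=\beta p_i+(1-\beta)\cN(\tau ru_i,R^2I).
\]
By \eqref{eq:claim}, for large $R$ all of these lie within $\epsilon$ of $\beta p+(1-\beta)\cN(0,R^2I)$. Formula \eqref{eq:ratio} again gives an $(\epsilon,r)$-obstruction. On the other hand, $h(s)\le\beta\bPhi(s)+(1-\beta)/2$, which is below $1/2-2\epsilon$ once $\bPhi(s)<\tau$. So $h^{-1}(1/2-2\epsilon)\le\sqrt{2\log(1/\tau)}=(1+1/d+2\eta)r$, and we choose $\eta$ small.

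For a general norm, pick $x_0,w_0$ with $\|x_0\|=\|w_0\|_*=w_0^\top x_0=1$. Let $M$ be an invertible linear map that sends $u_1$ to $x_0$ and contracts $u_1^\perp$ strongly into $w_0^\perp$, so that $|M^\top v|\le(1+\eta)\|v\|_*$ for all $v$. Replace $p^*$ by $Mp^*$ and $g_i$ by $g_i\circ M^{-1}$. Since $M^\top w_0=u_1$, the ratio \eqref{eq:ratio} is still $r$. The bound on $h^{-1}(1/2-2\epsilon)$ grows by at most the factor $1+\eta$.
\end{proof}

\section{Finite sample analysis}

Obstructions involve only finitely many distributions, so they also apply to measurable estimators that are defined only on samples. We consider the $\tTV$ analogues of the oblivious and adaptive models.

\begin{theorem}\label{thm:finite}
Suppose that $p^*$ has an $(\epsilon,r)$-obstruction with $L$ maps. Let $T$ be an affine-equivariant estimator on $n$-point empirical distributions.
\begin{enumerate}
\item[(a)] There is $p'$ with $\tTV(p',p^*)\le\epsilon$ such that, on $n$ samples from $p'$, the error of $T$ is at least $r$ with probability at least $1/L$.
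\item[(b)] Suppose an adversary may replace the empirical distribution of $n$ samples from $p^*$ by any $n$-point empirical distribution within $\tTV$ distance $\epsilon+C\sqrt{(d+1+\log(1/\delta))/n}$, where $C$ is a universal constant. Then it can force error at least $r$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat p_n$ be the empirical distribution of $n$ samples from the distribution $p$ of the obstruction. For every outcome, some $i$ satisfies $\|T(g_i^{-1}\hat p_n)\|\ge r$. One fixed $i$ does so with probability at least $1/L$, which proves (a) with $p'=g_i^{-1}p$.

By the VC inequality \citep{devroye2001combinatorial}, an empirical distribution lies within $\tTV$ distance $O(\sqrt{(d+1+\log(1/\delta))/n})$ of its population with probability at least $1-\delta$. Fix one outcome $\hat p_n$ within $O(\sqrt{(d+1)/n})$ of $p$, and an index $i$ for it as above. The adversary outputs $g_i^{-1}\hat p_n$. By the triangle inequality, this is allowed whenever the clean sample satisfies the VC bound.
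\end{proof}

In particular, for Gaussian data with $d\ge3$ and any $\epsilon>1/4$, no sample size gives an affine-equivariant estimator a finite error bound with failure probability below $1/(d+1)$.

\section{Limits of the \texorpdfstring{$\tTV$}{halfspace} projection algorithm}

We now drop equivariance and turn to the second bound in \eqref{eq:known}. The projection algorithm is given the class $\GG(h)$ of symmetric distributions with decay function at most $h$. Our lower bounds hold even if $p^*$ is known up to translation. For $p^*$ centered at $0$, let $p^*_\mu$ be its translate by $\mu$, and define
\[
b_{\mathsf{all}}(p^*,\epsilon)=\inf_T\ \sup_{\mu\in\bR^d}\ b(T,p^*_\mu,\epsilon),
\]
where $T$ ranges over all estimators.

The \emph{Jung constant} $J$ of the norm is the least number such that every set of diameter at most $2$ lies in a ball of radius $J$. For the Euclidean norm it is $\sqrt{2d/(d+1)}$, attained by a regular simplex \citep{jung1901kleinste}. It never exceeds $2d/(d+1)$ \citep{bohnenblust1938convex}.

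\begin{theorem}\label{thm:jung}
Fix a norm on $\bR^d$ with Jung constant $J$.
\begin{enumerate}
\item[(a)] For every decay function $h$ and $\epsilon\in(0,1/2)$, some estimator depending on $h$ and $\epsilon$ has maximum bias at most $J\,h^{-1}(1/2-\epsilon)$ at every member of $\GG(h)$.
\item[(b)] For every $\epsilon\in(0,1/2)$ and $K<J$, some symmetric $p^*$ with a density satisfies $b_{\mathsf{all}}(p^*,\epsilon)>K\,h^{-1}(1/2-\epsilon)$.
\item[(c)] For $p^*=\cN(0,I)$ and the Euclidean norm, $b_{\mathsf{all}}(p^*,\epsilon)/h^{-1}(1/2-\epsilon)\to\sqrt{2d/(d+1)}$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}

The lower bounds rest on the following lemma. It lets us prescribe, to first order, the medians of all projections of a distribution.

\begin{lemma}\label{lem:median}
Let $m$ be a continuous odd function on the Euclidean unit sphere. There are distributions $q_\rho$ such that, as $\rho\downarrow0$,
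\[
\sup_{|v|=1,\ s\in\bR}\big|q_\rho(v^\top X\ge s)-\bPhi(s-\rho\,m(v))\big|=o(\rho).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
Fix $\eta\in(0,1)$. Choose a smooth odd $\tilde m$ within $\eta$ of $m$, and extend it homogeneously of degree one. Let $\chi:\bR\to[0,1]$ be smooth and even, equal to $0$ near the origin and to $1$ outside $[-\eta,\eta]$. Define a real Schwartz function $f$ by
\[
\int e^{\ii\xi^\top x}f(x)\,dx=\ii\,\tilde m(\xi)\,\chi(|\xi|)\,e^{-|\xi|^2/2}.
\]
Then $\int f=0$. Restricting this identity to the line through $v$ gives
\[
\int_{v^\top x\ge s}f(x)\,dx=\tilde m(v)\,\tilde\varphi(s),
\]
where $\tilde\varphi$ has Fourier transform $\chi(z)e^{-z^2/2}$. Fourier inversion gives $\sup|\tilde\varphi-\varphi|\le\eta$.

Let $\varphi_d$ be the density of $\cN(0,I)$, and let $q_\rho$ have density proportional to $(\varphi_d+\rho f)_+$. By dominated convergence, this density differs from $\varphi_d+\rho f$ by $o(\rho)$ in $L^1$. Moreover, $\bPhi(s-\rho m(v))=\bPhi(s)+\rho m(v)\varphi(s)+O(\rho^2)$ uniformly. So the supremum is at most $C\eta\rho+o(\rho)$, with $C$ depending only on $m$. Now let $\eta\to0$ sufficiently slowly.
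\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jung}]
For (a) we use the midpoint argument of \citet[Theorem 4]{zhu2020tukey}. Suppose that $h(s)<1/2-\epsilon$ and that two members of $\GG(h)$ have centers more than $2s$ apart. Some halfspace through the midpoint has mass at most $h(s)$ under one and at least $1-h(s)$ under the other. They cannot both be within $\epsilon$ of $p$. So the centers compatible with $p$ form a set of diameter at most $2h^{-1}(1/2-\epsilon)$, and we output the center of a smallest ball containing it.

For the lower bounds, given finitely many points $\mu_i$, we apply Lemma~\ref{lem:median} to
\[
m(v)=\tfrac12\big(\max_iv^\top\mu_i+\min_iv^\top\mu_i\big).
\]
If the points have diameter at most $2a$, then $|m(v)-v^\top\mu_i|\le a\|v\|_*$ for all $i$.

For (c), take the vertices of a regular simplex of diameter $2$. Then $\tTV(q_\rho,\cN(\rho\mu_i,I))\le\rho\varphi(0)+o(\rho)$ for all $i$. Every point is at distance at least $\rho J$ from some $\rho\mu_i$. Since $h^{-1}(1/2-\epsilon)\sim\epsilon/\varphi(0)$, this matches (a).

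For (b), assume $K>0$. Choose $\eta>0$ and finitely many points $\mu_i$ of diameter at most $2(1-2\eta)$ that lie in no ball of radius $K$. Let $U_\mu$ be the uniform distribution on the unit ball about $\mu$. Let $p$ be $q_\rho$ dilated by $1/\rho$. For $H=\{y\mid v^\top y\ge s\}$ with $|v|=1$, we have
\[
p(H)=\bPhi\big(\rho(s-m(v))\big)+o(\rho).
\]
Fix $i$ and write $s=v^\top\mu_i+z\|v\|_*$. The following bounds are uniform in $v$ for small $\rho$.
\begin{itemize}
\item If $z\ge1-\eta$, then $s-m(v)\ge\eta\|v\|_*$, so $p(H)\le1/2-c\rho$ for a constant $c>0$.
\item If $-1\le z<1-\eta$, then $p(H)\le1/2+O(\rho)$. Also $U_{\mu_i}(H)\ge(\eta/2)^d$, since the part of the ball in $H$ contains a ball of radius $\eta/2$.
\item If $z<-1$, then $U_{\mu_i}(H)=1$.
\end{itemize}
Hence $\epsilon_0:=\max_i\tTV(p,U_{\mu_i})<1/2$ for small $\rho$. Choose $\beta\in(2\epsilon,1)$ with $\beta\epsilon_0<\epsilon$, and let $p^*=\beta U_0+(1-\beta)\cN(0,R^2I)$. For large $R$, every $p^*_{\mu_i}$ is within $\epsilon$ of $\beta p+(1-\beta)\cN(0,R^2I)$. Thus $b_{\mathsf{all}}(p^*,\epsilon)>K$. Finally, $h(1)\le(1-\beta)/2<1/2-\epsilon$, so $h^{-1}(1/2-\epsilon)\le1$.
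\end{proof}

In Theorems~\ref{thm:bias}(c) and~\ref{thm:jung}(b), the decay function depends on $\epsilon$ and has a long, nearly flat stretch. In high dimension, a single smooth convex decay function already shows that the dimension-free constants in \eqref{eq:known} are optimal.

\begin{theorem}\label{thm:cauchy}
Let $h(s)=1/2-\arctan(s)/\pi$ be the Cauchy tail, and let $K<1$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1/2)$ and all sufficiently large $d$, there are a norm on $\bR^d$ and a symmetric $p^*$ with decay function $h$ such that $b_{\mathsf{all}}(p^*,\epsilon)\ge2K\,h^{-1}(1/2-\epsilon)$.
\item[(b)] For every $\epsilon\in(0,1/6]$ and all sufficiently large $d$, there are a norm on $\bR^d$ and a symmetric $p^*$ with decay function $h$ such that $b_{\mathsf{aff}}(p^*,\epsilon)\ge K\,h^{-1}(1/2-2\epsilon)$.
\end{enumerate}
\end{theorem}

Write $\Cau(x,y)$ for the Cauchy law with location $x$ and scale $y$. The corrupted distribution will be a skewed $1$-stable law. All of its projections are Cauchy, but their locations depend nonlinearly on the direction. The location function is a form of Ribe's quasi-linear functional, and our use of sparse independent variables is related to Roberts's needle points; see \citet{kalton1984sampler} for both.

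\begin{lemma}\label{lem:stable}
Fix $t>0$ and $\eta\in(0,1)$. For every $d$ there are a norm $\|\cdot\|_*$, a function $m$ and a random vector $Y$ in $\bR^d$ with the following properties.
\begin{enumerate}
\item[(i)] $v^\top Y\sim\Cau(m(v),\|v\|_*)$ for all $v\ne0$.
\item[(ii)] $\|\mathbf 1\|_*=o(d)$ as $d\to\infty$.
\item[(iii)] For all $v$ and $i$, with $a=|v_i|$ and $b=\|v-v_ie_i\|_*$,
\[
a+(1-\eta)b\le\|v\|_*\le a+b,\qquad|m(v)-tv_i|\le tb+\eta(a+b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $\zeta=-t+\ii$ and $\eta'=\eta/(2t+1)$. On the closed upper half-plane, using the principal branch, let
\[
F(z)=(1+\ii t)(1+z/\zeta)^{-\alpha},\qquad\text{so that}\qquad F'(z)=\ii\alpha(1+z/\zeta)^{-1-\alpha}.
\]
Write $F=u+\ii w$ on the real line. The argument of $F$ is within $\alpha\pi$ of $\arctan t$. We take $\alpha>0$ so small that
\begin{align}\label{eq:sector}
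|w-tu|\le\eta'u,\qquad(1+\alpha)(\pi/2+\arctan t)<\pi.
\end{align}
The argument of $1+x/\zeta$ has the sign of $-x$ and has modulus less than $\pi/2+\arctan t$. So $u'(x)$ has the sign of $-x$. Also $u(0)=1$, $u'(0)=0$, $u(\pm\infty)=0$ and $u'(x)=O(|x|^{-1-\alpha})$. Hence $f(x)=-u'(x)/(2x)$ is nonnegative and integrable.

For large $M$, let $\xi_1$ have density $M^{-2}f(x/M)$ away from $0$, with the remaining mass at $0$. We choose $M$ so that $2\bP(\xi_1\ne0)\le\eta$ and $\sup|u'|\le\eta'M$. For a test function $\psi$,
\[
\bE[\xi_1\psi(\xi_1)]=-\frac12\int u'(x)\,\psi(Mx)\,dx.
\]
It follows that $\bE\xi_1=0$, $\bE|\xi_1|=1$ and $\bE|\xi_1|^{1+\alpha/2}<\infty$. For real $r$, it also gives
\begin{align}\label{eq:hilbert}
\bE[\xi_1\operatorname{sign}(\xi_1-r)]=u(r/M),\qquad-\frac2\pi\bE[\xi_1\log|\xi_1-r|]=w(r/M).
\end{align}
For the second identity, integration by parts turns the left side into the Hilbert transform $\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(x)}{r/M-x}\,dx$. This equals $w(r/M)$ by Cauchy's theorem, since $F$ is analytic and $O(|z|^{-\alpha})$.

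Let $\xi\in\bR^d$ have independent coordinates distributed as $\xi_1$, and define
\[
\|v\|_*=\bE|v^\top\xi|,\qquad m(v)=-\frac2\pi\bE\big[v^\top\xi\,\log|v^\top\xi|\big].
\]
For every finite measure $\Gamma$ on the unit sphere and every $\mu\in\bR^d$, the function
\[
v\mapsto\exp\Big(-\int\Big(|v^\top s|+\frac{2\ii}\pi\,v^\top s\,\log|v^\top s|\Big)\Gamma(ds)+\ii v^\top\mu\Big)
\]
is a characteristic function \citep[Theorem 2.3.1]{samorodnitsky1994stable}. Take $\Gamma(A)=\bE[|\xi|;\ \xi/|\xi|\in A]$ and $\mu=-\frac2\pi\bE[\xi\log|\xi|]$. We obtain a vector $Y$ with characteristic function $\exp(-\|v\|_*+\ii m(v))$. Since $\bE\xi=0$, we have $m(cv)=c\,m(v)$ for all real $c$, which proves (i). Part (ii) is the law of large numbers in $L^1$.

The upper bound on $\|v\|_*$ in (iii) is the triangle inequality. Splitting according to whether $\xi_i=0$ gives $\|v\|_*\ge a+(1-2\bP(\xi_i\ne0))b$, which is the lower bound.

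It remains to bound $m(v)$. For $v_j\ne0$, put
\[
r_j=-\sum_{l\ne j}v_l\xi_l/v_j,\qquad\omega_j=|v_j|\,\bE u(r_j/M),
\]
and put $\omega_j=0$ otherwise. We have $v^\top\xi=v_j(\xi_j-r_j)$. Expand the first factor in $v^\top\xi\,\operatorname{sign}(v^\top\xi)$ and in $v^\top\xi\,\log|v^\top\xi|$, and apply \eqref{eq:hilbert} to the $j$-th term conditionally on $r_j$. The terms are integrable, since $\bE\big|\xi_1\log|\xi_1-r|\big|=O(\log(2+|r|))$. Together with \eqref{eq:sector}, this gives
\[
\|v\|_*=\sum_j\omega_j,\qquad\Big|m(v)-t\sum_j\operatorname{sign}(v_j)\,\omega_j\Big|\le\eta'\|v\|_* .
\]
Our choice of $M$ gives $0\le1-u(r/M)\le\eta'|r|$, and hence $0\le a-\omega_i\le\eta'b$. It follows that $\sum_{j\ne i}\omega_j\le(1+\eta')b$. Therefore
\[
|m(v)-tv_i|\le t\eta'b+t(1+\eta')b+\eta'(a+b)\le tb+\eta(a+b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
Take $\epsilon'<\epsilon$ close to $\epsilon$ and put $\theta=\pi\epsilon'$. We first show that $\Cau(x,y)$ is within Kolmogorov distance $\epsilon'$ of $\Cau(0,1)$ whenever $(x,y)$ belongs to the convex set
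\[
\mathcal B=\{(x,y)\mid y>0,\ |x|\sin\theta+(1+y)\cos\theta\le2\sqrt y\}.
\]
At a point $s$, the two distribution functions differ by $1/\pi$ times the angle between the vectors $(x-s,y)$ and $(-s,1)$. This angle is at most $\theta$ if
\[
\pm\big(x+s(y-1)\big)\le(s^2-sx+y)\tan\theta
\]
for both signs. These quadratic inequalities hold for all $s$ when $(1+y\pm x\tan\theta)^2\le4y/\cos^2\theta$, which is true on $\mathcal B$.

We choose parameters as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $t$ & $y_0$ & $x_1$ & $y_1$ & $x_1/y_1$\\
\midrule
(a) & $\sin\theta\cos\theta$ & $\cos^2\theta$ & $2\sin\theta\cos\theta$ & $\cos^2\theta$ & $2\tan\theta$\\
(b) & $\tan\theta$ & $1/\cos^2\theta$ & $2\tan\theta\cos2\theta$ & $\cos^22\theta/\cos^2\theta$ & $\tan2\theta$\\
\bottomrule
\end{tabular}
\end{center}
In both rows, substitution shows that $(\pm t,y_0)$ and $(x_1-t,y_1)$ lie on the boundary of $\mathcal B$. Row (b) uses $x_1\ge t$, which holds because $\theta<\pi/6$.

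Apply Lemma~\ref{lem:stable}, and let $\|\cdot\|$ be the norm dual to $\|\cdot\|_*$. Let $p$ be the law of $Y$. Let $p^*$ be the law of $(Y-Y')/2$, where $Y'$ is an independent copy. Then $p^*$ is symmetric with projections $\Cau(0,\|v\|_*)$, so its decay function is $h$. Put $g_i(x)=x_1e_i+A_ix$, where $x_1$ is the parameter in the table and $A_i$ is diagonal with entry $y_1$ in position $i$ and $y_0$ elsewhere.

Fix $i$ and a direction $v$. In the notation of Lemma~\ref{lem:stable}, rescale $v$ so that $v_i\ge0$ and $a+b=1$. For some $c\in[-1,1]$, the projections of $p$ and $g_ip^*$ are
\[
\Cau\big(at+cbt+O(\eta),\ 1+O(\eta)\big)\qquad\text{and}\qquad\Cau\big(ax_1,\ ay_1+by_0+O(\eta)\big).
\]
The implied constants depend only on $\theta$. Shift both laws by $-(at+cbt)$. Up to $O(\eta)$, their parameters become $(0,1)$ and
\[
a\,(x_1-t,\ y_1)+b\,(-ct,\ y_0),
\]
and the latter lies in $\mathcal B$ by convexity. Hence $\tTV(p,g_ip^*)\le\epsilon'+O(\eta)\le\epsilon$ for a small $\eta$ that does not depend on $d$.

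Now apply \eqref{eq:ratio} with the vector $e_i$ for $g_i$ and the vector $-\mathbf 1$ for a second copy of $g_1$. We obtain an $(\epsilon,r)$-obstruction with
\[
r=\frac{(d-1)x_1}{d\,y_1+\|A_1\mathbf 1\|_*}\longrightarrow\frac{x_1}{y_1}\qquad(d\to\infty).
\]
Since $\tan2\theta=h^{-1}(1/2-2\epsilon')$, this proves (b). In row (a), every $A_i$ equals $y_0I$. After dilation by $1/y_0$, all the distributions $g_ip^*$ are translates of $p^*$, so $b_{\mathsf{all}}(p^*,\epsilon)\ge r$. Since $2\tan\theta=2h^{-1}(1/2-\epsilon')$, this proves (a).
\end{proof}

\section{Open Problem}

At the Gaussian distribution, we have found the optimal affine-equivariant bias only as $\epsilon\uparrow1/4$, and the optimal unrestricted bias only as $\epsilon\downarrow0$. The full curves remain to be determined. We also do not know whether the term $1/(4d)$ in Theorem~\ref{thm:breakdown}(b) can be removed for $d\ge3$. If it can, the Tukey median has the best affine-equivariant $\tTV$ breakdown point at every symmetric distribution with a density in those dimensions.

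\begin{thebibliography}{99}

\bibitem[Bohnenblust(1938)]{bohnenblust1938convex}
F.~Bohnenblust.
\newblock Convex regions and projections in Minkowski spaces.
\newblock \emph{Annals of Mathematics}, 39(2):301--308, 1938.

\bibitem[Bonnesen and Fenchel(1934)]{bonnesen1934theorie}
T.~Bonnesen and W.~Fenchel.
\newblock \emph{Theorie der konvexen K\"orper}.
\newblock Springer, 1934.

\bibitem[Chen and Tyler(2002)]{chen2002influence}
Z.~Chen and D.~E. Tyler.
\newblock The influence function and maximum bias of Tukey's median.
\newblock \emph{The Annals of Statistics}, 30(6):1737--1759, 2002.

\bibitem[Davies and Gather(2005)]{davies2005breakdown}
P.~L. Davies and U.~Gather.
\newblock Breakdown and groups.
\newblock \emph{The Annals of Statistics}, 33(3):977--988, 2005.

\bibitem[Devroye and Lugosi(2001)]{devroye2001combinatorial}
L.~Devroye and G.~Lugosi.
\newblock \emph{Combinatorial Methods in Density Estimation}.
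\newblock Springer, 2001.

\bibitem[Donoho and Gasko(1992)]{donoho1992breakdown}
D.~L. Donoho and M.~Gasko.
\newblock Breakdown properties of location estimates based on halfspace depth and projected outlyingness.
\newblock \emph{The Annals of Statistics}, 20(4):1803--1827, 1992.

\bibitem[Donoho and Liu(1988)]{donoho1988automatic}
D.~L. Donoho and R.~C. Liu.
\newblock The ``automatic'' robustness of minimum distance functionals.
\newblock \emph{The Annals of Statistics}, 16(2):552--586, 1988.

\bibitem[Gupta et~al.(2024)]{gupta2024beyond}
S.~Gupta, S.~B. Hopkins, and E.~Price.
\newblock Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation.
\newblock In \emph{Conference on Learning Theory}, 2024.

\bibitem[He and Simpson(1993)]{he1993lower}
X.~He and D.~G. Simpson.
\newblock Lower bounds for contamination bias: Globally minimax versus locally linear estimation.
\newblock \emph{The Annals of Statistics}, 21(1):314--337, 1993.

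\bibitem[Huber(1981)]{huber1981robust}
P.~J. Huber.
\newblock \emph{Robust Statistics}.
\newblock Wiley, 1981.

\bibitem[Jung(1901)]{jung1901kleinste}
H.~Jung.
\newblock \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst.
\newblock \emph{Journal f\"ur die reine und angewandte Mathematik}, 123:241--257, 1901.

\bibitem[Kalton et~al.(1984)]{kalton1984sampler}
N.~J. Kalton, N.~T. Peck, and J.~W. Roberts.
\newblock \emph{An F-space Sampler}.
\newblock Cambridge University Press, 1984.

\bibitem[Samorodnitsky and Taqqu(1994)]{samorodnitsky1994stable}
G.~Samorodnitsky and M.~S. Taqqu.
\newblock \emph{Stable Non-Gaussian Random Processes}.
\newblock Chapman \& Hall, 1994.

\bibitem[Tukey(1975)]{tukey1975mathematics}
J.~W. Tukey.
\newblock Mathematics and the picturing of data.
\newblock In \emph{Proceedings of the International Congress of Mathematicians}, volume~2, pages 523--531, 1975.

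\bibitem[Tyler(1994)]{tyler1994finite}
D.~E. Tyler.
\newblock Finite sample breakdown points of projection based multivariate location and scatter statistics.
\newblock \emph{The Annals of Statistics}, 22(2):1024--1044, 1994.

\bibitem[Zhu et~al.(2020)]{zhu2020tukey}
B.~Zhu, J.~Jiao, and J.~Steinhardt.
\newblock When does the Tukey median work?
\newblock \emph{arXiv preprint arXiv:2001.07805}, 2020.

\end{thebibliography}

\end{document}
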